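# Coreness Maximization on Forests: A Tight Cube-Root Error for Budgets up to $n^{3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Budget Limited Coreness Maximization (BLCM) problem inserts at most $b$ edges into an $n$-vertex graph to maximize the total coreness gain. Its known hardness comes from enlarging a single $k$-core. We ask how much difficulty is added by enlarging all cores at once. Forests isolate this question, because any single core of a forest can be maximized in polynomial time. We prove that BLCM is NP-hard on trees, even if an additive error of $\eta b^{1/3}$ is allowed, where $\eta>0$ is an absolute constant. We then give a polynomial-time algorithm for forests with additive error $O(b^{1/3}+b/n)$. Unless P = NP, the best polynomial-time additive error on forests with $b\le n^{3/2}$ is therefore $\Theta(b^{1/3})$. The algorithm also yields a polynomial-time approximation scheme on forests for all budgets.

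## Keywords

$k$-core, Coreness Maximization, Forests, Additive Approximation

## 1 Introduction

The coreness of a vertex is a common measure of a user's engagement in a social network. The **Budget Limited Coreness Maximization problem** (BLCM), introduced in [1], asks for at most $b$ new edges that increase the sum of all coreness values as much as possible. The older $k$-core Maximization problem (KM) [3, 10] asks only for a largest $k$-core, for one given $k$.

Counting all cores is what distinguishes BLCM from KM, but the known complexity results do not use this difference. The reduction in [1] moves vertices across a single core boundary, just as the reduction for KM does [10]. This suggests a question: *if each core is easy to maximize by itself, how well can all of them be maximized together?* We study it on forests, where Fomin, Sagunov and Simonov [4] solve KM in polynomial time, with $k$ part of the input.

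We first prove that BLCM is NP-hard on trees. The cause is parity. A new edge helps both endpoints only if they finish with the same coreness. Hence half an edge is wasted at every coreness value whose vertices need an odd number of new neighbors in total. One vertex can affect this parity at many values, so a tree can encode linear equations modulo 2. An equation placed at coreness $k$ costs $\Theta(k^2)$ edges, and a budget $b$ pays for $\Theta(b^{1/3})$ equations. This gives an additive hardness gap of order $b^{1/3}$.

We then match this gap up to a constant factor for $b\le n^{3/2}$. A dynamic program chooses target coreness values while ignoring whether the missing edges can be paired up. A rounding procedure turns the targets into at most $b$ edges and loses $O(b^{1/3}+b/n)$. The optimal gain is at least $2b-O(\sqrt b)$, so this also gives a polynomial-time approximation scheme (PTAS) on forests.

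The algorithms in [1] have no approximation guarantee, and we know of no earlier bound for BLCM on forests in either direction. Our results are asymptotic. The constants are large, and we report no experiments.

## 2 Problem Definition and Hardness Analysis

### 2.1 Problem Definition

Graphs are simple and undirected, with $n$ vertices and $m$ edges. The **$k$-core** of $G$ is its largest subgraph of minimum degree at least $k$. The **coreness** $core(v,G)$ is the largest $k$ whose $k$-core contains $v$. Write $cs(G)=\sum_v core(v,G)$. The **coreness gain** of a set $D$ of non-edges is $g(D,G)=cs(G+D)-cs(G)$. We write $x^+=\max(x,0)$, and $[A]$ is 1 if $A$ holds and 0 otherwise.

**Problem Statement.** Given $G$ and an integer $1\le b\le\binom n2-m$, find $D$ with $|D|\le b$ that maximizes $g(D,G)$. The maximum is denoted by $OPT$, and the **additive error** of $D$ is $OPT-g(D,G)$.

### 2.2 Hardness Analysis

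**Theorem 2.1.** *Let $\eta=1/50000$. It is NP-hard to solve BLCM with additive error at most $\eta b^{1/3}$ on trees of height 4. For every fixed $\alpha>0$, the same task is NP-hard on trees (of unrestricted height) with $b\le n^\alpha$.*

The proof, in Appendix A, reduces from Håstad's gap problem for linear equations [5]. It uses the tools of the next section.

## 3 Gain Evaluation of Labelings

Throughout Sections 3 and 4, $F$ is a forest. Proofs not given here are in Appendix A.

### 3.1 Deficiency and Reuse

A **labeling** $c$ assigns a nonnegative integer, the target coreness, to each vertex. **Class $k$** is the set of vertices with label $k$. The **support** $u(v)$ is the number of neighbors $w$ of $v$ in $F$ with $c(w)\ge c(v)$. The **deficiency** of $v$ is $r(v)=(c(v)-u(v))^+$, and the deficiency of a set is the sum over its vertices. Put

$$S(c)=\sum_v c(v),\qquad R(c)=\sum_v r(v),\qquad B(c)=\sum_v\min(c(v),u(v)).$$

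Then $S=R+B$. We call $B$ the **reuse**, since it is the part of the targets that existing edges pay for.

An edge set $D$ **realizes** $c$ if, in $F+D$, every $v$ has at least $c(v)$ neighbors with label at least $c(v)$. Let $odd(c)$ be the number of classes with odd deficiency.

**Lemma 3.1.** *If $D$ realizes $c$, then $cs(F+D)\ge S(c)$ and $2|D|\ge R(c)+odd(c)$. Every $D$ realizes the coreness function of $F+D$.*

*Proof.* The vertices with label at least $k$ induce minimum degree at least $k$ in $F+D$, which gives the first inequality. Charge each edge of $D$ to the class of an endpoint with smallest label. The edge supplies at most two units of deficiency in that class and none elsewhere. So a class of deficiency $\rho$ is charged at least $\lceil\rho/2\rceil$ edges. The last claim follows from the definition of a core. □

Let $\beta$ be the maximum of $B(c)$ over labelings with $R(c)\le 2b$ and all labels below $n$.

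**Theorem 3.2.** *If $|D|\le b$, then $cs(F+D)\le 2b+\beta$. Moreover $\beta\ge cs(F)$, and a labeling attaining $\beta$ can be computed in polynomial time.*

*Proof.* The coreness function $c$ of $F+D$ has $R(c)\le2b$ by Lemma 3.1, so $S(c)=R(c)+B(c)\le 2b+\beta$. The coreness function of $F$ has $R=0$ and $B=cs(F)$. The dynamic program is in Appendix B. □

### 3.2 Realizing One Class

The bound $2b+\beta$ assumes that every new edge supplies two units of deficiency. A class may be too small for this, or its deficiency may be concentrated on a few vertices. We use two sufficient conditions for it to hold up to parity.

**Lemma 3.3** (Fomin, Sagunov and Simonov [4, Theorem 4]). *A forest with at least $k+1$ vertices can be completed to a graph of minimum degree at least $k$ by inserting $\lceil\frac12\sum_v(k-deg(v))^+\rceil$ edges.*

Their proof is constructive and gives the edges in polynomial time.

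**Lemma 3.4.** *If class $k\ge1$ has deficiency $\rho\ge5k^2$, then $\lceil\rho/2\rceil$ new edges inside the class can give each of its vertices $v$ at least $r(v)$ new neighbors. These edges can be found in polynomial time.*

### 3.3 Zones, Peaks and Gates

A **zone** is a connected component of the forest induced by a class. A **peak** is a zone with no neighbor of higher label. A vertex is **saturated** if $u(v)\ge c(v)$.

**Lemma 3.5.** *Let $R(c)\le2b$, and let $k\ge3$ be real. At most $6b/k$ vertices have label at least $k$, and at most $12b/k^2$ of them are saturated.*

*Proof.* If there are $s$ such vertices, their supports sum to at most $2s$, because they induce a forest. Hence $2b\ge(k-2)s\ge ks/3$, and at most $2s/k$ of them are saturated. □

**Lemma 3.6.** *Let $x$ be a positive integer. In a forest with at least $x$ vertices, one can find a set $X$ with $x\le|X|\le2x$ whose degrees sum to at most $2|X|$, such that at most one vertex outside $X$ has a neighbor in $X$.*

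We call that vertex, if it exists, the **gate** of $X$.

*Proof.* Join a virtual root to one vertex of each tree. Take a deepest vertex with at least $x$ proper descendants. Each of its child subtrees has at most $x$ vertices. Collect these subtrees until their union $X$ has at least $x$ vertices. Every edge meeting $X$ joins a vertex of $X$ to its parent. □

## 4 Rounding a Labeling to an Edge Set

Fix
$$q=\lceil\max(b^{1/3},\,10b/n,\,16)\rceil .$$
We round a labeling attaining $\beta$ in four steps. Each takes polynomial time and loses $O(q)$. The value of $q$ stays fixed when we pass to a subforest.

### 4.1 Saving Budget

Repairing a labeling costs edges, so we first free some budget. When the labels are near $k$, one unit of reuse can be traded for $\Omega(k)$ units of deficiency.

**Lemma 4.1 (Save).** *From $c$ with $R(c)\le 2b$, one can compute $c'$ with $R(c')\le 2b$ and $B(c')\ge B(c)-9300q$, such that either $\max c'\le2$ or $R(c')\le2b-300q\max c'$.*

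### 4.2 Normalizing Zones

A labeling is **normal** if every zone contains a saturated vertex and every zone with label above $q$ is a peak.

**Lemma 4.2 (Normalize).** *A labeling with $R\le2b$ can be made normal by lowering labels and deleting edges of the forest, so that $B$ falls by at most $12q$ and $R$ rises by at most $12q$.*

### 4.3 Refilling the Budget

A normal labeling may use far less than the budget. We raise it until only $O(q^2)$ is left.

*Definition 4.3.* For an integer $1\le h\le q$, a labeling is **$h$-ready** if:

1. no label lies in $(h,q]$;
2. every zone with label $k>q$ is a peak with at least $k+1$ vertices;
3. at most $21q^2$ peaks have label at least $\sqrt q$;
4. $2b-155q^2<R\le2b-146qh$.

**Lemma 4.4 (Refill).** *Let the forest have at least $\lceil4b/q\rceil$ vertices, and let $K\ge1$ be an integer. Let $c$ be normal, with labels at most $K$ and $R(c)\le2b-146qK$. One can compute $h$ and an $h$-ready labeling $c'$ with $B(c')\ge B(c)-q$.*

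### 4.4 Building the Edges

Zones above $q$ are completed by Lemma 3.3. Lower classes are merged, or padded with spare vertices, until Lemma 3.4 applies. Padding every class would take $\Theta(q^2)$ spare vertices. Condition 3 reduces this number to $O(q)$.

**Lemma 4.5 (Build).** *Let $c$ be $h$-ready, and add $129q$ isolated vertices to the forest. One can insert at most $b$ edges so that the coreness sum is at least $2b+B(c)-21q$.*

### 4.5 The Forest Insertion Algorithm

**Algorithm 1:** ForestInsertion$(F,b)$

1. If $n<258q$, return the edges of a $d$-regular circulant graph on $V(F)$, where $d$ is the largest even integer not exceeding $2b/n$.
2. Compute a labeling attaining $\beta$ and apply Save. Call the result $c$, and put $K=\max(2,\max c)$.
3. If $R(c)>2b-300qK$, realize $c$ directly, as described in the proof below, and return.
4. Repeat $129q$ times: remove a vertex of degree at most 1 from the forest and keep it as a spare vertex.
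5. Apply Normalize, Refill and Build, using the spare vertices in Build. Return the inserted edges.

Any returned pair that is already an edge of the input forest is dropped. The graph we construct is then a subgraph of $F+D$, so its coreness sum is a lower bound on $cs(F+D)$.

**Theorem 4.6.** *On every forest, Algorithm 1 runs in polynomial time and returns $D$ with $|D|\le b$ and*
$$cs(F+D)\ge2b+\beta-10^4q .$$
*Its additive error is therefore $O(b^{1/3}+b/n)$.*

*Proof.* Suppose the algorithm returns in Step 1. We have $d\le n-1$, so the circulant graph exists. It has at most $b$ edges and coreness sum $dn\ge2b-2n$. This suffices, since $\beta\le2n$ and $n<258q$.

Suppose it returns in Step 3. By Lemma 4.1, all labels are at most 2, so $2b-600q<R(c)\le2b$. We make two changes, in this order.

- If class 2 has at most two vertices, lower them to 1.
- If class 1 has odd deficiency, take one of its vertices with support 0 and lower it to 0. All its neighbors have label 0.

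No deficiency rises, and $S$ falls by at most 3. The deficient vertices of class 1 are now even in number and pairwise nonadjacent, so we match them. We complete class 2, if it is nonempty, by Lemma 3.3. This uses $\lceil R/2\rceil\le b$ edges. The coreness sum is at least $(2b-600q)+(\beta-9300q)-3$.

Otherwise the algorithm reaches Step 4. Each removal lowers $B$ by at most 2 and raises $R$ by at most 1. After Normalize,
$$R\le2b-300qK+129q+12q\le2b-146qK .$$
At least $n/2\ge0.4n+1\ge\lceil4b/q\rceil$ vertices remain, so Lemma 4.4 applies. By Lemma 4.5, the coreness sum is at least
$$2b+\beta-(9300+258+12+1+21)q .$$
In all three cases, the error bound follows from Theorem 3.2. □

**Corollary 4.7.** *BLCM has a PTAS on forests. For every fixed $0<\alpha\le3/2$, the best polynomial-time additive error on forests with $b\le n^\alpha$ is $\Theta(b^{1/3})$, unless P = NP.*

*Proof.* Since $b\le n^2$, we have $q=O(\sqrt b)$. Since $\beta\ge cs(F)$, Algorithm 1 gains at least $2b-O(\sqrt b)$, with additive error $O(\sqrt b)$. Its ratio is thus at least $1-\epsilon$ unless $b=O(\epsilon^{-2})$, and in that case we enumerate all solutions. If $b\le n^{3/2}$, then $b/n\le b^{1/3}$, so Theorems 2.1 and 4.6 match. □

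## 5 Conclusions

Unless P = NP, maximizing all cores together is harder than maximizing any one of them, already on trees. On forests with $b\le n^{3/2}$, the unavoidable additive error has order exactly $b^{1/3}$. We have not determined whether the term $b/n$ is needed for larger budgets, or whether the exponent $1/3$ persists on graphs of bounded treewidth.

## References

[1] *Coreness Maximization through Budget-Limited Edge Insertion.* The source paper.

[2] K. Bhawalkar, J. Kleinberg, K. Lewi, T. Roughgarden, A. Sharma. Preventing unraveling in social networks: the anchored $k$-core problem. *SIAM J. Discrete Math.*, 2015.

[3] R. Chitnis, N. Talmon. Can we create large $k$-cores by adding few edges? *CSR*, 2018.

[4] F. V. Fomin, D. Sagunov, K. Simonov. Building large $k$-cores from sparse graphs. *J. Comput. Syst. Sci.*, 2023. Theorem numbers refer to arXiv:2002.07612.

[5] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

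[6] Q. Linghu, F. Zhang, X. Lin, W. Zhang, Y. Zhang. Global reinforcement of social networks: the anchored coreness problem. *SIGMOD*, 2020.

[7] D. Ma, D. He, X. Huang. Dynamic Seed-GrowthCM: a dynamic benefit-oriented algorithm for core maximization on large graphs. *IJCAI*, 2025.

[8] A. E. Sarıyüce, B. Gedik, G. Jacques-Silva, K.-L. Wu, Ü. V. Çatalyürek. Streaming algorithms for $k$-core decomposition. *PVLDB*, 2013.

[9] X. Sun, X. Huang, D. Jin. Fast algorithms for core maximization on large graphs. *PVLDB*, 2022.

[10] Z. Zhou, F. Zhang, X. Lin, W. Zhang, C. Chen. K-core maximization: an edge addition approach. *IJCAI*, 2019.

## A Proofs of Theorems

**Proof of Theorem 2.1.** Håstad [5] proved the following for every $\epsilon>0$. Given equations $x+x'+x''=a_e$ over $GF(2)$, it is NP-hard to distinguish "yes" instances, where some assignment satisfies at least a $1-\epsilon$ fraction, from "no" instances, where every assignment satisfies at most a $1/2+\epsilon$ fraction.

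Take $\epsilon=1/2000$ and an instance with $N$ variables. Repeat all equations equally often so that their number $p$ satisfies $N\le\epsilon p$. Add $N$ unused variables. In a "yes" instance, we may now assume that the good assignment sets exactly $N$ of the $2N$ variables to 1.

*Construction.* Put $L=1000p$ and $H=L+300(p+1)\le1600p$. For $e=1,\dots,p$, choose $j_e\in\{L+300e,\,L+300e+1\}$ with $j_e\equiv a_e\pmod 2$. For $j\in\{L,j_1,\dots,j_p,H\}$, let $I_j=(j-100,j+100)$. These intervals are disjoint.

A **$j$-gadget** has two adjacent centers: an inner center with $j-2$ leaves and an outer center with $j-1$ leaves. It has $2j-1$ vertices. The tree $T$ has three parts.

- There is a root, adjacent to one **selector** vertex for each of the $2N$ variables.
- For each of the $3p$ occurrences of a variable $x$ in an equation $e$, there are two $L$-gadgets, two $H$-gadgets and one $j_e$-gadget. Their inner centers are joined to the selector $x$.
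- A path with $P\ge3$ vertices is joined at one end to the root.

Both centers of a $j$-gadget have degree $j$ in $T$. Selectors have degree at most $15p+1<L$. With sums over all $15p$ gadgets, define
$$S_0=\sum j(2j-1)+N(L+H)+2P,\qquad B_0=\sum(4j-3)+6p+2P,$$
$$b=\lceil(S_0-B_0+\epsilon p+4)/2\rceil .$$
The budget does not depend on $P$. It satisfies $b\le16pH^2$, so $b^{1/3}\le350p$.

Under a labeling $c$, call a $j$-gadget **regular** if all its labels equal $j$. A regular gadget attached to $x$ has deficiency
$$(2j-3)(j-1)+1-[c(x)\ge j]\;\equiv\; j+[c(x)\ge j]\pmod2. \tag{1}$$

*"Yes" instances.* Make every gadget regular. Label a selector $H$ if its variable is 1, and $L$ otherwise. Label the path 2 and the root 0. Then $S=S_0$.

In the reuse, each edge inside a gadget counts twice. An edge from a gadget to its selector counts once, or twice if the labels agree, and they agree for two gadgets per occurrence. The path contributes $2P-2$, and the edges at the root contribute nothing. Hence $B=B_0-2$ and $R=S_0-B_0+2$.

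One edge closes the path into a cycle. Every class $j\ge L$ that occurs contains at least three gadgets, so its deficiency is at least $6j^2-15j\ge5j^2$, and Lemma 3.4 applies. By (1), class $j_e$ has even deficiency exactly when equation $e$ is satisfied. So at most $\epsilon p+2$ classes are odd, and the labeling is realized by at most $(R+\epsilon p+2)/2\le b$ edges. The optimal coreness sum is at least $S_0$.

*"No" instances.* Let $|D|\le b$, and let $c$ be the coreness function of $T+D$. Supports are taken in $T$. Put $\mu=1/(10H)$ and $\phi(v)=\min(c(v),u(v))-\mu c(v)$. By Lemma 3.1,
$$(1-\mu)S(c)=R(c)+\sum_v\phi(v)\le2b-odd(c)+\sum_v\phi(v). \tag{2}$$

Consider a $j$-gadget attached to $x$, whose inner and outer centers have labels $k_1$ and $k_2$. Define
$$\sigma=[k_1\ge c(x)]+\sum_{v\in\text{gadget}}\phi(v),\qquad\sigma_j=4j-3-\mu j(2j-1).$$
Let $\nu=0$ if the gadget is regular. Otherwise let $\nu$ be the number of distinct labels in it. We claim that
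$$\sigma-\sigma_j\le[c(x)\in I_j]-\nu/10. \tag{3}$$

To prove this, let $z$ count the edges of the gadget whose endpoints have different labels. Let $y$ be $z$ plus the sum of $(u(v)-c(v))^+$ over the two centers. Then $\nu\le y+1$. The supports in the gadget, together with $[k_1\ge c(x)]$, sum to $4j-3-z+[k_1=c(x)]$. Therefore
$$\sigma-\sigma_j\le[k_1=c(x)]-y+\mu\sum_{v\in\text{gadget}}(j-c(v)). \tag{4}$$

First suppose $y=0$. All labels in the gadget equal $k_1$, and $k_1\ge j$ because the outer center has support $j$. Since $2j-1\ge H$, the right side of (4) is at most $[k_1=c(x)]-(k_1-j)/10$. This gives (3) in each of the cases $k_1=j$, $j<k_1<j+100$ and $k_1\ge j+100$.

Now suppose $y\ge1$. Each center has support at least $j-1-z$, so $k_i\ge j-1-y$. Let $s_i$ count center $i$ and those of its leaves that share its label. Then $j-1-z\le s_i\le j$, and at most $z$ other vertices remain. So the sum in (4) is at most
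$$zj+s_1(j-k_1)+s_2(j-k_2)\le j(3y+2)-s_1(k_1-j)^+ .$$
As $\mu j\le1/10$ and $3y+2\le5y$,
$$\sigma-\sigma_j\le[k_1=c(x)]-y/2-\mu s_1(k_1-j)^+ .$$
There are three cases.

- If $k_1\in I_j$, then (3) follows from $y/2\ge(y+1)/10$.
- If $y\ge3$, then (3) follows from $1-y/2\le-(y+1)/10$.
- Otherwise $k_1\ge j-3$ and $k_1\notin I_j$, so $k_1\ge j+100$. Also $s_1\ge j-3\ge H/2$. Thus $\mu s_1(k_1-j)\ge5$, and (3) follows.

Next we sum over the tree. Call an occurrence of $x$ **loose** if $c(x)\notin I_L\cup I_H$. Let $U$ be the number of loose occurrences, $Z$ the sum of $\nu$ over all gadgets, and $Y$ the number of path vertices with label at least $L$.

- Over the five gadgets of one occurrence, the terms $[c(x)\in I_j]$ sum to at most 2, and to at most 1 if the occurrence is loose.
- For a selector $x$, the value $\phi(x)$ is at most 1 plus the terms $[k_1\ge c(x)]$ of its gadgets.
- The root has $\phi\le2N+1$.
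- A path vertex has $\phi\le2-2\mu$. If its label is at least $L$, this bound improves by $\mu(L-2)\ge1/20$.

Since $\mu N(L+H)\le N/5$, these bounds and (3) give
$$\sum_v\phi(v)\le B_0-\mu S_0+6N-U-Z/10-Y/20. \tag{5}$$

Set variable $x$ to 1 exactly when $c(x)\in I_H$. Call equation $e$ **clean** if its three $j_e$-gadgets are regular, its three occurrences are not loose, and no vertex outside these gadgets has label $j_e$. The three conditions fail for at most $Z$, $U$ and $Z+Y+2N+1$ equations, respectively. By (1), a clean violated equation has a class of odd deficiency. At least $p/3$ equations are violated, so
$$odd(c)+U+2Z+Y\ge p/3-3N .$$
Hence $odd(c)+U+Z/10+Y/20\ge p/60-N$. Combining this with (2), (5) and $2b\le S_0-B_0+\epsilon p+6$, we obtain
$$(1-\mu)(S(c)-S_0)\le\epsilon p+6+7N-p/60\le14\epsilon p-p/60<-p/120 .$$
Thus every solution has coreness sum below $S_0-p/120$.

Since $\eta b^{1/3}<p/120$, a solution with that additive error distinguishes the two cases. Taking $P=3$ gives height 4. Taking $P=b^{\lceil1/\alpha\rceil}$ gives $b\le n^\alpha$. Both constructions have polynomial size. □

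**Proof of Lemma 3.4.** Let $A$ be the set of deficient vertices of the class. Then $|A|\ge5k$. We grow a set $D$ of non-edges inside $A$, keeping $deg_D(v)\le r(v)$. The graph $\Gamma=F[A]+D$ has maximum degree at most $k$. Call $v$ **open** if $deg_D(v)<r(v)$. An open vertex has degree at most $k-1$ in $\Gamma$.

We show that $D$ can be enlarged whenever $\rho-2|D|\ge2$. If two open vertices are nonadjacent in $\Gamma$, join them. Otherwise the open vertices form a clique, so there are at most $k$ of them. Then $\rho-2|D|\le k^2$, and so $|D|\ge2k^2$.

Choose distinct open vertices $x,y$, or take $x=y$ if only one vertex is open. Their closed neighborhoods in $\Gamma$ together have at most $2k-1$ vertices, which meet fewer than $2k^2$ edges of $D$. Take an edge $zw\in D$ that avoids these vertices, and replace it by $xz$ and $yw$. This enlarges $D$ and respects the degree bounds.

At the end, at most one unit of deficiency remains. If one does, join the open vertex to a non-neighbor in $A$. □

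**Proof of Lemma 4.1.** Put $M=300q$. Repeat the following, where $k$ is the current largest label and $s$ is the size of class $k$. Stop if $k\le2$, or if $R$ has fallen by at least $Mk$ in total. Otherwise make one of two steps. Write $\lambda$ for the decrease of $B$ in the step.

*If $s\le6Mk$,* lower the whole class to $k-1$. No support decreases. Only saturated vertices of the class can lose reuse, and each loses at most 1. So $\lambda\le2s/k\le12M$. The deficiency falls by $s-\lambda\ge s/3$. In particular, $\lambda$ is at most $6/k$ times the fall in deficiency.

*If $s>6Mk$,* Lemma 3.5 gives $k^2<b/M$, so $k<q\le M$. Apply Lemma 3.6 to the forest induced by the class, with $x=6Mk$, and lower $X$ to $k-1$. Only the gate can lose support, and it loses at most $k$ reuse. At most $2|X|/k$ vertices of $X$ were saturated. So $\lambda\le2|X|/k+k\le25M$. The deficiency falls by $|X|-\lambda\ge|X|/3-k\ge Mk$, and the process stops.

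Suppose the last step is made at label $k$. All earlier steps are of the first kind, are made at larger labels, and together lower $R$ by less than $Mk$. They lose at most $6M$ reuse. The total loss is at most $31M=9300q$. □

**Proof of Lemma 4.2.** While some zone has no saturated vertex, lower its label by 1. That label is positive, since vertices with label 0 are saturated. No support decreases, and each lowered vertex had support at most its new label. So $B$ does not fall and $R$ does not rise.

When this stops, Lemma 3.5 shows that at most $12b/q^2\le12q$ zones have label above $q$. Contracting them leaves a forest, so at most $12q$ edges join two of them. Delete these edges. Each deletion lowers one support by 1, which accounts for the stated changes in $B$ and $R$.

Now each component of the forest induced by the labels above $q$ is a single zone, and hence a peak. Lowering a zone preserves this property. Running the first loop again gives a normal labeling. □

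**Proof of Lemma 4.4.** Apply Lemma 3.6 with $x=\lceil4b/q\rceil\le4q^2$. Let $X'$ be $X$ together with its gate, so that $|X'|\le8q^2+1$. For $0\le t\le q$, let $c_t$ equal $\max(c,t)$ on $X'$ and $c$ elsewhere.

In passing from $c$ to $c_t$, only the gate can lose support, and only if its old label is below $t$. So $B(c_t)\ge B(c)-q$. The same argument applies in passing from $c_{t-1}$ to $c_t$, and gives
$$R(c_t)-R(c_{t-1})\le|X'|+q\le9q^2 .$$

Since $R(c_q)\ge(q-2)|X|\ge2b$, there is a least $t$ with $R(c_t)>2b-155q^2$. Put $c'=c_t$. If $t=0$, take $h=\min(K,q)$. If $t\ge1$, then $R(c_t)\le2b-146q^2$, and we take $h=q$. Conditions 1 and 4 of Definition 4.3 hold in both cases.

Zones with label $k>q$ are unchanged and remain peaks. Each contains a saturated vertex, whose $k$ or more supporting neighbors all lie in the zone. This gives Condition 2.

At most $|X'|$ peaks of $c'$ contain a raised vertex. Every other peak of $c'$ is a zone of $c$, so it contains a vertex saturated under $c$. By Lemma 3.5, at most $12b/q\le12q^2$ of these have label at least $\sqrt q$. This gives Condition 3. □

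**Proof of Lemma 4.5.** Let $u^>(v)$ count the neighbors of $v$ with strictly higher label, and put
$$E=\sum_{v:\,c(v)\ge\sqrt q}(u^>(v)-1)^+ .$$
We first show that $E\le21q^2$. For a zone $Q$ with label at least $\sqrt q$, let $out(Q)$ count its edges to higher labels. These zones contract to a forest, so $\sum_Q out(Q)$ is at most their number. The peaks are the zones with $out(Q)=0$. Hence $\sum_Q(out(Q)-1)^+$ is at most the number of these peaks. This sum is at least $E$, so Condition 3 gives the bound.

*Merging.* For $\ell=\lceil\sqrt q\rceil,\dots,h-1$ in increasing order, raise the current class $\ell$ to $\ell+1$ if it has fewer than $24q$ vertices. No support decreases and no $u^>(v)$ increases. So $B$ does not fall and $E$ does not rise. In total, $S$ rises by at most $24qh$.

*Padding.* Call a nonempty class $\ell\in[1,h]$ **poor** if its deficiency is now below $5\ell^2$. Consider a poor class with $\sqrt q\le\ell<h$. It has $s\ge24q$ vertices. Let $E_\ell$ be its share of $E$. Its supports sum to at most $2s+(s+E_\ell)$. Since $4\le\ell\le q$,
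$$5q\ell\ge5\ell^2>s(\ell-3)-E_\ell\ge6q\ell-E_\ell .$$
So $\ell<E_\ell/q$, and these labels sum to at most $21q$. The labels below $\sqrt q$ sum to at most $q$, and $h\le q$. Thus the labels of all poor classes sum to at most $23q$.

Add $5\ell$ of the isolated vertices to each poor class $\ell$. Its deficiency becomes at least $5\ell^2$. This uses at most $115q$ vertices and raises $S$ by at most $115qh$. The resulting labeling $c'$ satisfies
$$B(c')\ge B(c),\qquad S(c')\ge S(c),\qquad R(c')\le R(c)+139qh .$$

*Inserting.* Apply Lemma 3.4 to each nonempty class in $[1,h]$, and Lemma 3.3 to each peak with label above $q$. In a peak, support equals degree inside the peak. Each such peak has more than $q$ vertices, so by Lemma 3.5 there are at most $6b/q^2\le6q$ of them. We obtain a set $D$ that realizes $c'$, with
$$2|D|\le R(c')+7q\le R(c)+146qh\le2b .$$
Put $y=\max(R(c),2|D|)$. We have $S(c')\ge S(c)=R(c)+B(c)$, and also $S(c')=R(c')+B(c')\ge2|D|-7q+B(c)$. Hence
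$$S(c')\ge y+B(c)-7q .$$

*Spending the remainder.* By Condition 4, $0\le2b-y<155q^2$. At least $14q$ isolated vertices are still unused. Put a $d$-regular graph on $14q$ of them, where $d=\lfloor(2b-y)/(14q)\rfloor<12q$. Such a graph exists because $14q$ is even.

This graph has at most $b-y/2$ edges, so at most $b$ edges are inserted in all. It adds $14qd\ge2b-y-14q$ to the coreness sum. The total is at least $2b+B(c)-21q$. □

## B Detailed Implementation of the Algorithm

It remains to compute $\beta$. Root each tree. For a vertex $v$ and its first $i$ children, keep a table indexed by $(k,s,\rho)$, where:

- $k<n$ is the label of $v$;
- $s$ is the number of these children with label at least $k$;
- $\rho\le2b$ is the total deficiency in their subtrees.

An entry stores the largest total reuse in those subtrees. For $i=0$, the only entries are $(k,0,0)$, each with value 0.

To add the next child $w$, combine an entry $(k,s,\rho)$ with an entry $(k',s',\rho')$ of the finished table of $w$. The support of $w$ is then $u=s'+[k\ge k']$. The new index is
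$$\big(k,\ s+[k'\ge k],\ \rho+\rho'+(k'-u)^+\big),$$
and the candidate value is the sum of the two values plus $\min(k',u)$.

A root has support $s$, so it adds $(k-s)^+$ to the deficiency and $\min(k,s)$ to the reuse. The trees are combined by a knapsack computation over $\rho$. Each table has $O(n^2b)$ entries and $b\le n^2$, so the time is polynomial. Back-pointers recover the labeling.

## C Related Work

Bhawalkar et al. [2] enlarge one core by anchoring vertices, and Linghu et al. [6] use anchors to raise the coreness sum. For edge insertion, Chitnis and Talmon [3] prove that KM is NP-hard on 2-degenerate graphs, and Zhou et al. [10] prove that it is APX-hard. Heuristics for KM on large graphs appear in [7, 9, 10]. The source paper [1] defines BLCM, gives NP-hardness and APX-hardness results on general graphs, and proposes greedy algorithms based on leaders and groups. Its group promotion step pairs up vertices that lack support, and our deficiency extends its quantity $r(\cdot)$ to many levels at once.

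The closest work is that of Fomin, Sagunov and Simonov [4]. The plan of optimizing deficiency by dynamic programming and then completing the forest is theirs, as is Lemma 3.3. Their Theorem 18 is a completion criterion for large budgets, in the same spirit as Lemma 3.4, whose proof is a standard edge switch. With one target value, their relaxation is exact. With many target values it is not, and Theorems 2.1 and 4.6 measure the resulting loss.

Zones are the analogue, for labelings, of the subcores used in core maintenance [8]. Lemma 3.6 is a standard tree separator argument.
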